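# Hindsight Rationality Without Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an agent without perfect recall can minimize immediate or full regret in a repeated finite-horizon partially observable history process (POHP) with timed updates, and we show that this is tractable whenever it is possible. The reason is structural. If any learner has sublinear regret, then after unneeded actions are deleted, the payoff matrix has rank at most $D+1$, where $D$ is less than the number of the agent's state–action pairs. This is the bound that the sequence form gives under perfect recall. As a result, one parameter-free polynomial-time algorithm has regret $O(\sqrt{DT\log(1+DT)})$ in every POHP where linear regret is avoidable, including POHPs where counterfactual regret minimization fails. Where linear regret against perfect-recall deviations is unavoidable, we approximate its optimal rate within a factor equal to the horizon, and we prove that no smaller factor is attainable in polynomial time unless NP = RP.

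## 1 Introduction

We study how much an agent can forget while remaining hindsight rational. In the POHP formalism of Morrill, Greenwald, and Bowling (2021), an agent maintains their own information state, and a *daimon* accounts for everything else that happens. Those authors show that immediate regret can be minimized under perfect recall, and that doing so controls full regret. They also give a two-state POHP where a forgetful agent cannot minimize immediate regret. They leave open when these regrets can be minimized without perfect recall.

Earlier work provides sufficient conditions. Counterfactual regret minimization (CFR; Zinkevich et al. 2007) succeeds in *well-formed games*, where merged information sets have isomorphic futures (Lanctot et al. 2012), and approximate isomorphisms give additive error bounds (Kroer and Sandholm 2016). Local learning also succeeds in Markov decision processes (MDPs) with fixed transitions and changing rewards (Even-Dar, Kakade, and Mansour 2009; Mohammedalamen et al. 2021). In general, even one-player optimization is NP-hard (Koller and Megiddo 1992), and exact reformulations can be exponentially large (Gimbert, Paul, and Srivathsan 2025; Carminati et al. 2026).

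Our results assume no symmetry or Markov property, and the daimon may be confined to any set of strategies. We begin with a criterion in the style of Blackwell (1956): regret can be minimized exactly when each mixture of daimon strategies has a response that is optimal however the agent played earlier (Theorem 1). The criterion suggests no efficient algorithm, and it is coNP-hard to check.

Our main result is that the criterion nevertheless forces a low-dimensional linear structure (Theorem 2). This structure lets a single efficient learner succeed whenever any learner does, at the perfect-recall rate up to a logarithmic factor (Theorem 3). When the criterion fails for perfect-recall deviations, we find the best approximation factor that efficient learners can guarantee (Theorems 4 and 5).

## 2 Regret for a Forgetful Agent

### 2.1 Experiences and Values

Fix a POHP with finite action sets in which the agent makes at most $H$ decisions. An *experience* $e$ is the sequence of observations and agent actions that precedes a decision. Let $\mathcal E_k$ be the set of experiences at the $k$th decision.

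The agent's update functions compress each experience into an active information state $s$ with legal actions $\mathcal A(s)$, and we write $e\in s$. Updates are *timed*, so the states divide into disjoint *layers* $\mathcal S_1,\dots,\mathcal S_H$, one for each decision. We call this compression the agent's *memory*. We use two size parameters,

$$
N=\text{the number of experience–action pairs},\qquad D=\sum_s\bigl(|\mathcal A(s)|-1\bigr).
$$

A forgetful agent can have $D$ exponentially smaller than $N$.

The agent's pure strategies form the set $\mathcal X=\prod_s\mathcal A(s)$. A mixed strategy is a distribution on $\mathcal X$, and a behavioral strategy is a product distribution. The larger set $\mathcal Z\supseteq\mathcal X$ of *perfect-recall strategies* contains all assignments of legal actions to experiences. Let $z[e]\in\{0,1\}$ indicate that $z$ plays every agent action in $e$, and let $x^{s\to a}$ be $x$ with its action at $s$ replaced by $a$.

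We identify a daimon strategy with a vector $\sigma\in\mathbb R^N$. The entry $\sigma(e,a)$ is the probability of $e$ when the agent plays the actions in $e$, multiplied by the expected reward that immediately follows $a$. Mixtures of daimon strategies are then convex combinations. Counterfactual values and the expected return are

$$
q_e(a;z)=\sigma(e,a)+\sum_{e'\text{ child of }(e,a)}v_{e'}(z),\qquad v_e(z)=q_e(z(e);z),\qquad V(z)=\sum_{e\in\mathcal E_1}v_e(z).
$$

These are linear in $\sigma$, which we display as a last argument when needed. Rewards are scaled so that their absolute values sum to at most one in any round.

For $x,y\in\mathcal X$ and $1\le k\le H+1$, let $W_{y,k}(x)$ be the expected return from playing $y$ before layer $k$ and $x$ from then on. For $s\in\mathcal S_k$, define

$$
U_{y,s}(x)=\sum_{e\in s}y[e]\,v_e(x),\qquad \Delta_{y,s}(a,b;x)=\sum_{e\in s}y[e]\bigl(q_e(a;x)-q_e(b;x)\bigr).
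$$

The advantage $\Delta_{y,s}$ depends on $y$ only before layer $k$ and on $x$ only after layer $k$. The definitions give

$$
\Delta_{y,s}(a,b;x)=W_{y^{s\to a},k+1}(x)-W_{y^{s\to b},k+1}(x), \tag{1}
$$

$$
W_{y,k}(x)=c_{y,k}+\sum_{s\in\mathcal S_k}U_{y,s}(x)=c_{y,k}+\sum_{e\in\mathcal E_k}y[e]\,v_e(x), \tag{2}
$$

where $c_{y,k}$ does not depend on $x$.

### 2.2 Three Kinds of Regret

Each kind of regret is specified by a finite family of *tests* $\rho(x;\sigma)\in[-2,2]$.

**Immediate regret.** The tests are $\Delta_{y,s}(y(s),x(s);x)$, for all $y\in\mathcal X$ and all $s$.

**Full regret.** The tests are $U_{y,s}(y)-U_{y,s}(x)$, for all $y\in\mathcal X$ and all $s$.

**Recall regret.** The tests are $\sum_{e\in C}z[e](v_e(z)-v_e(x))$, for all $z\in\mathcal Z$, all $k$, and all $C\subseteq\mathcal E_k$.

The first two are the regrets of Morrill, Greenwald, and Bowling (2021) for external deviations. As in their Definition 1, both terms are weighted by the deviation's play to $s$. Sublinear full regret is observable sequential hindsight rationality. Recall regret is the same requirement for deviations that forget nothing. Taking $C=\mathcal E_1$ gives regret in the unabstracted game, the benchmark of Lanctot et al. (2012).

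On round $t$, the learner chooses a mixed strategy $\pi^t$. The daimon then chooses $\sigma^t$ from a set $\Sigma$, and $\sigma^t$ is revealed. The set $\Sigma$ can encode fixed chance probabilities and limits on what other players observe. Tests extend to mixed strategies by expectation, and cumulative regret is

$$
R_T=\max_\rho\sum_{t=1}^T\rho(\pi^t;\sigma^t).
$$

Unless a kind is named, every statement below holds for each of the three kinds.

## 3 Sufficient Memory

**Definition 1.** A strategy *passes* against $\mu$ if all of its tests against $\mu$ are non-positive. The memory is *sufficient* for $\Sigma$ if, for every $\mu\in\operatorname{conv}\Sigma$, some $x\in\mathcal X$ passes against $\mu$.

Related notions for a single fixed environment are $\pi^*$-irrelevant abstractions (Li, Walsh, and Littman 2006) and soluble influence diagrams (Lauritzen and Nilsson 2001). Our structural result comes from requiring the property at every mixture.

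### 3.1 Backward Induction

Call $x$ *layerwise optimal* against $\mu$ if it maximizes every function $W_{y,k}(\cdot\,;\mu)$ over $\mathcal X$.

**Lemma 1.** *Fix $\mu$.*

*(a) A strategy $x\in\mathcal X$ passes the immediate tests if and only if it is layerwise optimal. It passes the full tests if and only if it maximizes every $U_{y,s}$ over $\mathcal X$. It passes the recall tests if and only if it maximizes every $v_e$ over $\mathcal Z$.*

*(b) If a mixed strategy passes, then so does a pure strategy.*

*(c) If some pure strategy passes, then the pure strategies that pass are exactly the layerwise optimal ones.*

*Proof.* (a) Telescoping $W_{y,j+1}(x)-W_{y,j}(x)$ gives the performance difference identity (cf. Kakade 2003),

$$
V(y)-W_{y,k}(x)=\sum_{j\ge k}\sum_{s\in\mathcal S_j}\Delta_{y,s}(y(s),x(s);x).
$$

If $x$ passes the immediate tests, the right side is non-positive. Varying $y$ from layer $k$ onward shows that $x$ maximizes $W_{y,k}$. Conversely, the immediate test at $s\in\mathcal S_k$ equals $W_{y,k}(x^{s\to y(s)})-W_{y,k}(x)$. The other two equivalences hold because a deviation's play before layer $k$ can be chosen independently of its later play.

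(b) The same arguments show that a passing mixed strategy attains each relevant maximum in expectation. Every strategy in its support therefore attains all of them.

(c) For immediate tests, this is (a). Otherwise, (2) writes $W_{y,k}$ as a constant plus a sum of functions with a common maximizer. The maximizers of such a sum are exactly the common maximizers of its terms. Every $U_{y,s}$ occurs in one of these sums. So does every $v_e$, because timed updates allow some $y\in\mathcal X$ to play all the actions in $e$. ∎

Let $\nu(e)$ be the mean of $y[e]$ for uniformly random $y\in\mathcal X$. It is the product of $1/|\mathcal A|$ over the decisions in $e$. Set

$$
Q(s,a;x)=\sum_{e\in s}\nu(e)\,q_e(a;x).
$$

Then $Q(s,a;x)-Q(s,b;x)$ is the mean of $\Delta_{y,s}(a,b;x)$ over $y$.

Define $\mathrm{BI}(\mu)\in\mathcal X$ by working from layer $H$ back to layer 1. At each state, choose the first maximizer of $Q(s,\cdot\,;x)$ in a fixed order, where $x$ holds the choices already made. This is policy search by dynamic programming (Bagnell et al. 2003) with uniform play as the baseline. It takes $O(N)$ arithmetic operations.

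**Lemma 2.** *Suppose $x^*$ is layerwise optimal against $\mu$, and let $B_s=\arg\max_aQ(s,a;x^*)$. The layerwise optimal strategies are exactly $\prod_sB_s$, and $\mathrm{BI}(\mu)$ chooses the first element of each $B_s$.*

*Proof.* Suppose $x$ maximizes $W_{y,k+1}$ for every $y$, which is vacuous when $k=H$. By (1), $x$ and $x^*$ give the same advantages in layer $k$. Hence $\arg\max_aQ(s,a;x)=B_s$ for $s\in\mathcal S_k$, and

$$
W_{y,k}(x^*)-W_{y,k}(x)=\sum_{s\in\mathcal S_k}\Delta_{y,s}(x^*(s),x(s);x^*).
$$

By Lemma 1(a), $\Delta_{y,s}(x^*(s),a;x^*)\ge0$ for every $y$ and $a$. It therefore vanishes for all $y$ exactly when its mean over $y$ vanishes, that is, when $a\in B_s$. So $x$ maximizes every $W_{y,k}$ if and only if $x(s)\in B_s$ throughout layer $k$. Both claims follow by backward induction on $k$. ∎

### 3.2 When Regret Can Be Minimized

A *swap test* assigns a test $\rho_x$ to each $x\in\mathcal X$ and has value $\mathbb E_{x\sim\pi}[\rho_x(x;\sigma)]$. Ordinary tests are special cases. Taking $y=\phi(x)$ gives the immediate or full regret for an arbitrary deviation $\phi:\mathcal X\to\mathcal X$.

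**Theorem 1.** *If the memory is not sufficient for $\Sigma$, then there are $\delta>0$ and an i.i.d. daimon against which every learner has $\mathbb E R_T\ge\delta T$. If it is sufficient, then for any $T$ and any $M$ swap tests, a deterministic learner that plays behavioral strategies keeps all $M$ cumulative values at most $\sqrt{8T\ln M}$.*

*Proof.* Suppose no pure strategy passes against $\mu\in\operatorname{conv}\Sigma$. By Lemma 1(b) and compactness, $\delta=\min_\pi\max_\rho\rho(\pi;\mu)$ is positive. Draw the $\sigma^t$ independently with mean $\mu$, and let $\bar\pi=\frac1T\sum_t\mathbb E\pi^t$. Then $\mathbb E R_T\ge T\max_\rho\rho(\bar\pi;\mu)\ge\delta T$.

Now suppose the memory is sufficient. Each pure strategy passes on a closed set, so sufficiency extends to the closed convex hull $K$ of $\Sigma$. Let $B(\mu)$ be the set of behavioral strategies supported on pure strategies that pass against $\mu$. This correspondence has a closed graph. By Lemmas 1(c) and 2, its values are nonempty products of simplices.

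Let $g(\pi;\sigma)$ be any convex combination of the swap tests. Kakutani's theorem gives a pair $(\pi,\mu)$ with $\pi\in B(\mu)$ and $\mu\in\arg\max_{\sigma\in K}g(\pi;\sigma)$. Hence $g(\pi;\sigma)\le g(\pi;\mu)\le0$ for all $\sigma\in K$.

On each round, choose $g$ by exponential weights over the $M$ tests and play this $\pi$. The weighted test value is never positive, so the regret bound of exponential weights for payoffs in $[-2,2]$ gives the claim (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). ∎

In particular, a memory that permits observable sequential hindsight rationality for external deviations permits it for all swap deviations.

### 3.3 Relation to Traditional Conditions

In a well-formed game, with opponents who use the abstraction, the counterfactual action values of merged experiences are proportional. Backward induction then shows that the memory is sufficient for recall regret. In a finite-horizon MDP with fixed transitions and daimon-chosen rewards, an optimal policy for the mean reward passes the full tests. Sufficiency extends well beyond these two cases.

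**Proposition 1.** *Deciding sufficiency is coNP-hard, even with $H=3$ and an unrestricted daimon.*

*Proof.* We reduce from deciding whether a formula in disjunctive normal form is a tautology. By adding a fresh variable as a new term, we may assume that every variable is absent from some term.

The agent picks a variable $i$ and forgets it, and the daimon secretly picks a sign. The agent next picks a term. They are then shown $i$, which becomes their state, and they pick a sign. If the term mentions $i$, the sign of its literal overrides the agent's choice. The reward is the product of the resulting sign and the daimon's.

A daimon mixture is a vector of mean signs $\beta_i\in[-1,1]$, and the best value available after picking $i$ is $|\beta_i|$. Suppose the formula is a tautology. Choose a variable that maximizes $|\beta_i|$, a term satisfied by the signs of $\beta$, and those signs at the last step. This strategy is optimal at every experience.

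Otherwise, let $\beta$ be a falsifying assignment. Every term earns $-1$ after some first action from which $+1$ is available, so no strategy is layerwise optimal. ∎

Unless NP = coNP, then, no condition with efficiently checkable certificates, such as the bijections that witness well-formedness, captures all learnable POHPs.

CFR does not capture them either. Let the agent choose one of two actions, forget it, and then choose one of four. The daimon secretly picks $(\alpha,\beta)\in\{(\pm1,0),(0,\pm1)\}$. The four rewards are $(0,\alpha,\beta,\beta)$ after the first initial action and $(0,\alpha,\alpha,0)$ after the second. Action 2 or 3 is optimal in both rows when $\alpha\ge0$, and action 1 or 4 is when $\alpha\le0$. This holds for all real $\alpha,\beta$, so the memory is sufficient.

CFR gives its second-step learner the summed values $(0,2\alpha,\alpha+\beta,\beta)$. Suppose this learner is exponential weights with step size $1/m$ for an integer $m$. Let $(A,B)$ be the running sum of $(\alpha,\beta)/m$. The probability $p(A,B)$ of playing action 2 or 3 satisfies

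$$
\frac{p}{1-p}=\exp(A)\,\frac{\exp(A)+\exp(B)}{1+\exp(B)}.
$$

It increases in $A$, and for $A>0$ it strictly decreases in $B$. Let the daimon move $(A,B)$ around the cycle $(0,0),(0,1),(1,1),(1,0)$, taking $4m$ rounds per lap. Consider the deviation that plays the second initial action and then action 1. Its immediate regret at the second state grows by at least $m\int_0^1(p(A,0)-p(A,1))\,dA$ per lap. This is a positive rate per round that does not depend on $m$.

## 4 The Hidden Sequence Form

Under perfect recall, the sequence form (von Stengel 1996) shows that the agent's payoff matrix has rank at most $D+1$. Without perfect recall, the rank can be exponential. For example, an agent who remembers only the time and must guess an $H$-bit password has $D=H$, while their payoff matrix is the identity of order $2^H$. We show that sufficiency restores the perfect-recall bound.

Fix any daimon strategies $\sigma^1,\dots,\sigma^T$. For a quantity $f$ that is linear in the daimon's strategy, write $\vec f=(f(\sigma^t))_{t\le T}\in\mathbb R^T$. For $w\in\mathbb R^T_{\ge0}$, the value of $f$ against $\mu_w=\sum_tw_t\sigma^t$ is $\langle\vec f,w\rangle$. We say "at $w$" for "against $\mu_w$".

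**Theorem 2.** *Suppose the memory is sufficient for $\{\sigma^1,\dots,\sigma^T\}$. There are nonempty sets $\mathcal A^\circ(s)\subseteq\mathcal A(s)$, with product $\mathcal X^\circ$, and a subspace $L\subseteq\mathbb R^T$ of dimension at most $\sum_s(|\mathcal A^\circ(s)|-1)$, such that*

*(a) $\mathcal X^\circ$ contains a layerwise optimal strategy at every $w\ge0$, and*

*(b) $\vec\Delta_{y,s}(a,b;x)\in L$ for all $s$, $y\in\mathcal X$, $x\in\mathcal X^\circ$, and $a,b\in\mathcal A^\circ(s)$.*

*Consequently, the matrix $(V(x;\sigma^t))_{x\in\mathcal X^\circ,\,t\le T}$ has rank at most $D+1$.*

The idea is that when the best action at $s$ changes, it must change for every way of reaching $s$ at once. All the corresponding advantages vanish on one hyperplane, so they are parallel. The same reasoning makes corresponding edges of a polytope and its Minkowski summands parallel (Shephard 1963). There may be exponentially many such hyperplanes, but an induction over layers shows that a spanning tree's worth at each state accounts for all of them.

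*Proof.* **Cells.** By Lemmas 1(c) and 2 and homogeneity, $\mathrm{BI}(\mu_w)$ is layerwise optimal at every $w\ge0$. Remove from the open positive orthant the hyperplanes orthogonal to the nonzero vectors $\vec Q(s,a;x)-\vec Q(s,b;x)$, over all $s,a,b$ and $x\in\mathcal X$. Call the remaining components *cells*.

On a cell, every comparison made by BI has a constant outcome, so BI returns a single strategy, the cell's *response*. By continuity, the response is layerwise optimal on the cell's closure. Let $\mathcal R$ be the set of responses, and let $\mathcal A^\circ(s)=\{x(s):x\in\mathcal R\}$. The closures of the cells cover the closed orthant, which proves (a).

**The subspace.** Two cells are *adjacent* if their closures share a set of dimension $T-1$, called a *wall*. A generic segment between two cells crosses one hyperplane at a time, so the adjacency graph is connected.

For each $s$, join distinct $a,b\in\mathcal A^\circ(s)$ if two adjacent cells have responses that play $a$ and $b$ at $s$. This graph is also connected. Choose a spanning tree for it, and choose one witnessing wall for each tree edge. Let $L$ be the span of the normals of the chosen walls, over all states. Its dimension is as claimed.

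**Induction.** Suppose (b) holds in all layers after $k$, and let $s\in\mathcal S_k$. Any two members of $\mathcal X^\circ$ are linked by single-state changes within $\mathcal X^\circ$. By (1), a change after layer $k$ alters $\vec W_{y,k+1}$ by a vector of the form in (b). Any other change leaves it unaltered. So for every $y\in\mathcal X$, the vector $\vec W_{y,k+1}(x)$ is constant modulo $L$ on $\mathcal X^\circ$. Applying (1) again,

$$
\vec\Delta_{y,s}(a,b;x)\bmod L\quad\text{does not depend on }x\in\mathcal X^\circ,\qquad\text{for all }a,b\in\mathcal A(s). \tag{3}
$$

Now take a tree edge $\{a,b\}$ at $s$. Let its wall separate the responses $x$ and $x'$, where $x(s)=a$ and $x'(s)=b$. At any point of the wall, both responses maximize every $W_{y',k+1}$. Equation (1) then gives

$$
\Delta_{y,s}(a,b;x)=\Delta_{y,s}(a,b;x')\qquad\text{for every }y.
$$

Both responses pass the immediate tests there, so the left side is non-negative and the right side is non-positive. Hence $\vec\Delta_{y,s}(a,b;x)$ is orthogonal to the wall. It is thus a multiple of the wall's normal and lies in $L$.

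By (3), the same holds with any member of $\mathcal X^\circ$ in place of $x$. Advantages add along paths in the tree, so (b) holds at $s$. This completes the induction.

Finally, (1) and (b) show that single-state changes within $\mathcal X^\circ$ alter $\vec V$ by members of $L$. All rows of the matrix therefore lie in one coset of $L$. ∎

Learning requires the same conclusion for the functions that appear in the tests. We call the following functions of $x$ the *objectives*:

- for immediate regret, $W_{y,k}(x)$ and $W_{y,k}(x^{s\to a})$ with $s\in\mathcal S_k$;
- for full regret, $U_{y,s}(x)$;
- for recall regret, $\sum_{e\in C}z[e]\,v_e(x)$.

Every objective takes values in $[-1,1]$ against a daimon strategy.

**Lemma 3.** *In the setting of Theorem 2, let $\mathcal R$ be the set of responses from its proof.*

*(a) At every $w\ge0$, each layerwise optimal strategy maximizes every objective over $\mathcal X$.*

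*(b) For every objective $f$ and all $x,x'\in\mathcal R$, we have $\vec f(x)-\vec f(x')\in L$.*

*(c) Some subspace $L'\supseteq L$ of dimension at most $D$ contains $\vec Q(s,a;x)-\vec Q(s,b;x)$ for all $s$, all $a,b\in\mathcal A(s)$, and all $x\in\mathcal R$.*

*Proof.* (a) Lemma 1 covers every objective except $W_{y,k}(x^{s\to a})$. Let $x^*$ be layerwise optimal and $x$ arbitrary. Replacing $x$ by $x^*$ after layer $k$ cannot decrease this objective. Replacing it next at the states of $\mathcal S_k\setminus\{s\}$ adds non-negative advantages.

(b) For the immediate objectives, change one state at a time within $\mathcal X^\circ$ and apply Theorem 2(b).

For the other kinds, it suffices to treat responses $x,x'$ of adjacent cells. Let $n$ be the normal of their wall that points toward the cell of $x$. Suppose a function $f$ is maximized by each response on the closure of its own cell. Then $\vec f(x)-\vec f(x')=c_fn$ with $c_f\ge0$.

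This applies to $W_{y,k}$ and to its terms in (2), which are the $U_{y,s}$ for full regret and the $v_e$ for recall regret. If some term has $c_f>0$, then so does $W_{y,k}$. The difference for $W_{y,k}$ lies in $L$, so $n\in L$. Thus the difference for every term lies in $L$, as does any sum of these differences.

(c) Fix $x^\circ\in\mathcal R$. For each $s$ and each $a\notin\mathcal A^\circ(s)$, adjoin $\vec Q(s,a;x^\circ)-\vec Q(s,x^\circ(s);x^\circ)$ to $L$. The resulting span has dimension at most $D$. Averaging (3) and Theorem 2(b) over $y$ shows that it contains all the required vectors. ∎

## 5 Universal Learning

Our learner applies backward induction to a random positive combination of past daimon strategies. An additive perturbation of the rewards could destroy sufficiency, whereas reweighting preserves it.

> **Algorithm 1.** On each round $t=1,2,\dots$:
>
> 1. Draw fresh independent weights $w_1,\dots,w_{t-1}$ with density $\frac{15}{16}u^2(2-u)^2$ on $[0,2]$.
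> 2. Play $x^t=\mathrm{BI}\bigl(\sum_{i<t}w_i\sigma^i\bigr)$.
> 3. Observe $\sigma^t$.

The mixed strategy $\pi^t$ is the law of $x^t$. Each weight can be drawn as twice the median of five uniform samples from $[0,1]$, and round $t$ takes $O(Nt)$ arithmetic operations. The algorithm needs no knowledge of $\Sigma$, $T$, $L$, or the kind of regret.

### 5.1 Reweighted Leaders

Random reweighting of the past appears in dropout perturbations (van Erven, Kotłowski, and Warmuth 2014) and in sampled fictitious play (Li and Tewari 2018). Hazan et al. (2016) study regret bounds that depend on rank. We need an auxiliary estimate of this type that is two-sided, because immediate regret compares two quantities that both depend on the learner's play.

**Lemma 4.** *Let $\mathcal G\subset[-1,1]^T$ be finite and span a space of dimension $d$. Draw $w_1,\dots,w_T$ independently from the density in Algorithm 1. Let $g^{(t)}\in\mathcal G$ maximize $\sum_{i<t}w_ig_i$, with ties broken in a fixed order. Then*

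$$
\Bigl|\sum_t\mathbb E\,g^{(t)}_t-\max_{g\in\mathcal G}\sum_tg_t\Bigr|\le22\sqrt{dT\ln(1+dT)}.
$$

*Proof.* Assume $d\ge1$, as the other case is trivial. The weights have mean one, variance at most one, and second moment at most two. Put

$$
\Psi_t=\max_g\sum_{i\le t}w_ig_i,\qquad Z_t=\Psi_t-\Psi_{t-1}-w_tg^{(t)}_t\in[0,2w_t].
$$

Then $\sum_t\mathbb Eg^{(t)}_t=\mathbb E\Psi_T-\sum_t\mathbb EZ_t$. Let $P$ be the orthogonal projection onto the span of $\mathcal G$. Jensen's inequality and Cauchy–Schwarz give

$$
0\le\mathbb E\Psi_T-\max_g\sum_tg_t\le\sqrt T\,\mathbb E\|P(w-\mathbf 1)\|\le\sqrt{dT}.
$$

It remains to show that $\sum_t\mathbb EZ_t$ is at most the stated bound.

**Shifting the weights.** The square root $\psi_1$ of the one-dimensional density, extended by zero, is Lipschitz. It satisfies $\int\psi_1\psi_1'=0$ and $\int(\psi_1')^2=5/2$. If $\psi$ is the square root of the product density, then for any fixed vector $c$,

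$$
\mathrm{TV}(w,w+c)\le\|\psi-\psi(\cdot-c)\|_2\le\|\langle c,\nabla\psi\rangle\|_2=\sqrt{5/2}\,\|c\|. \tag{4}
$$

**Expressing a round through its predecessors.** Choose a basis $g^1,\dots,g^d\in\mathcal G$ of maximum volume, known as a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, each $g\in\mathcal G$ has coefficients $\theta\in[-1,1]^d$ in this basis. Thus $g_t=\langle\theta,\xi_t\rangle$, where $\xi_t=(g^1_t,\dots,g^d_t)$. For a given $t$, define

$$
A_t=\tfrac1dI+\sum_{i<t}\xi_i\xi_i^\top,\quad \beta_t^2=\xi_t^\top A_t^{-1}\xi_t,\quad c_i=\xi_i^\top A_t^{-1}\xi_t\ \ (i<t),\quad r=\tfrac1dA_t^{-1}\xi_t.
$$

Direct calculation gives $\xi_t=\sum_{i<t}c_i\xi_i+r$ and $\|c\|^2+d\|r\|^2=\beta_t^2$. Therefore $\|c\|\le\beta_t$, and $|g_t-\sum_{i<t}c_ig_i|\le\beta_t$ for all $g\in\mathcal G$.

Suppose $\beta_t\le1$. For $\omega\in\mathbb R^{t-1}$, let $h(\omega)=\sum_{i<t}c_ig_i$, where $g$ is the leader under weights $\omega$. Then $|h|\le2$. Replacing $g_t$ by $\sum_{i<t}c_ig_i$ in both $\Psi_t$ and $w_tg_t^{(t)}$ yields

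$$
Z_t\le w_t\bigl(h(w_{<t}+w_tc)-h(w_{<t})\bigr)+2w_t\beta_t.
$$

Conditioning on $w_t$ and applying (4) gives $\mathbb EZ_t\le(8\sqrt{5/2}+2)\beta_t\le15\beta_t$. Since $\mathbb EZ_t\le2$ always, we have $\mathbb EZ_t\le15\min\{1,\beta_t\}$ on every round.

**Summing.** We have $\det A_{t+1}=(1+\beta_t^2)\det A_t$ and $\operatorname{tr}A_{T+1}\le1+dT$. Hence

$$
\sum_t\min\{1,\beta_t^2\}\le2\ln\frac{\det A_{T+1}}{\det A_1}\le2d\ln(1+dT).
$$

Cauchy–Schwarz and $15\sqrt2<22$ finish the proof. ∎

### 5.2 The Regret Bound

**Theorem 3.** *For every $T$ and every sequence $\sigma^1,\dots,\sigma^T$ for which the memory is sufficient, Algorithm 1 satisfies*

$$
R_T\le94\sqrt{DT\ln(1+DT)}.
$$

*Consequently, for every $\Sigma$ and each kind of regret, either some daimon forces linear regret on all learners or Algorithm 1 has this bound against all daimons.*

*Proof.* The strategy $\pi^t$ is a function of $\sigma^1,\dots,\sigma^{t-1}$, so we may fix the daimon's sequence. Only the law of each $x^t$ matters, so we may also use one weight sequence for all rounds. Write $w^t=(w_1,\dots,w_{t-1},0,\dots,0)$. Take $\mathcal R$ and $L'$ from Lemma 3, and fix an objective $f$.

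**Ties.** The point $w^t$ lies on the boundary of the orthant, so $x^t$ need not belong to $\mathcal R$. We show that this matters on at most $D$ rounds. Call round $t$ *novel* if some vector in $L'$ has its first nonzero coordinate at $t$. Such vectors for distinct rounds are linearly independent, so at most $D$ rounds are novel.

Suppose $t$ is not novel. Almost surely, each of the finitely many difference vectors $\ell$ in Lemma 3(b) and (c) satisfies

$$
\langle\ell,w^t\rangle=0\ \Longrightarrow\ \ell_1=\dots=\ell_{t-1}=0\ \Longrightarrow\ \ell_t=0. \tag{5}
$$

Let $\mathbf 1_t$ be the $t$th unit vector. Some $\hat x\in\mathcal R$ is layerwise optimal at $w^t+\varepsilon\mathbf 1_t$ along a sequence $\varepsilon\downarrow0$, and hence also at $w^t$. By Lemma 2, the output of BI at these points is determined by the signs of their inner products with the vectors $\vec Q(s,a;\hat x)-\vec Q(s,b;\hat x)$. By (5), these signs agree with those at $w^t$ when $\varepsilon$ is small.

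Thus $x^t$ and $\hat x$ both maximize $f$ at $w^t$ and at $w^t+\varepsilon\mathbf 1_t$. Subtracting the two equalities gives $f(x^t;\sigma^t)=f(\hat x;\sigma^t)$. By (5) again, every member of $\mathcal R$ that maximizes $f$ at $w^t$ has this same value against $\sigma^t$.

**Objectives.** Fix $x^\circ\in\mathcal R$ and let $\mathcal G=\{(\vec f(x)-\vec f(x^\circ))/2:x\in\mathcal R\}$, which lies in $L\cap[-1,1]^T$. Outside novel rounds, Algorithm 1 earns the value of the leader in $\mathcal G$, after undoing the shift and scaling. On a novel round, the two values differ by at most two. Also, $\mathcal R$ contains a maximizer of $f$ over $\mathcal X$ at $w=\mathbf 1$. Writing $\Gamma=\sqrt{DT\ln(1+DT)}$, Lemma 4 gives

$$
\Bigl|\sum_tf(\pi^t;\sigma^t)-\max_{x\in\mathcal X}\sum_tf(x;\sigma^t)\Bigr|\le44\Gamma+2\min\{D,T\}\le47\Gamma. \tag{6}
$$

**Tests.** Equation (6) bounds each cumulative full test directly. It also bounds each cumulative recall test, because sufficiency at $w=\mathbf 1$ makes the maximum over $\mathcal X$ equal to the maximum over $\mathcal Z$.

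An immediate test is $f'-f$, where $f(x)=W_{y,k}(x)$ and $f'(x)=f(x^{s\to y(s)})$. The maximum cumulative value of $f'$ is at most that of $f$. Using the upper estimate in (6) for $f'$ and the lower estimate for $f$ bounds the cumulative test by $94\Gamma$.

The last assertion follows from Theorem 1. ∎

The bound has no dependence on $N$ or on the size of $\Sigma$. For full and recall regret, it is optimal up to the logarithm even under perfect recall. To see this, let a forced first action be followed by one of $D$ observations and a guess at a hidden fair coin. Showing each observation $\lfloor T/D\rfloor$ times forces expected regret $\Omega(\sqrt{DT})$ at the first state when $T\ge D$.

The theorem also applies to equilibrium computation. Suppose both players of a zero-sum game run Algorithm 1 against each other's sampled strategies. Suppose also that each memory is sufficient, for recall regret, against the other player's abstract strategies. Azuma's inequality transfers the bound at the root to the sampled play. After $\tilde O(D/\varepsilon^2)$ rounds, with $D$ the larger of the two players' values, the empirical mixtures form an $\varepsilon$-equilibrium of the perfect-recall game with high probability.

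## 6 Insufficient Memory

We now consider recall regret for an arbitrary timed memory. Let the daimon choose from a known polytope $K$ of strategies, described by linear inequalities and possibly auxiliary variables. The sequence form of a perfect-recall opponent is one example. Define the *cost of forgetting* as

$$
\delta=\max_{\mu\in K}\ \min_{\pi\text{ mixed}}\ \max_\rho\ \rho(\pi;\mu).
$$

This is a sequential, additive counterpart to the value of recall (Berker et al. 2025). By repeating a maximizing $\mu$, the daimon forces $R_T\ge\delta T$ on every learner.

### 6.1 Approximating the Optimal Rate

We combine a linear programming relaxation with a response to unbiased forecasts. The forecasting step follows the approach of Noarov et al. (2023).

**Theorem 4.** *Given $K$ and $T$, a learner that solves polynomially many linear and convex quadratic programs of polynomial size achieves $R_T\le H\delta T+13N^2\sqrt T$.*

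*Proof.* **Responding to a forecast.** Fix $\mu\in K$. Let $v^*_e$ and $q^*_e(a)$ be the optimal perfect-recall values against $\mu$. For a behavioral strategy $\pi$ and $e\in s$, define

$$
\operatorname{gap}(e,\pi)=\sum_a\pi(a\mid s)\bigl(v_e^*-q_e^*(a)\bigr)\ge0,\qquad \Lambda(\pi)=\max_{z\in\mathcal Z}\sum_ez[e]\operatorname{gap}(e,\pi).
$$

A minimizer $\pi_\mu$ of $\Lambda$ is given by a linear program. It minimizes $\sum_{e\in\mathcal E_1}m_e$ subject to $m_e\ge\operatorname{gap}(e,\pi)+\sum_{e'\text{ child of }(e,a)}m_{e'}$ for all $e$ and $a$.

Unrolling the value recursion writes $v_e^*-v_e(\pi)$ as the sum of the gaps at and below $e$, weighted by $\pi$'s probability of playing to them from $e$. A recall test with deviation $z$ in layer $k$ is therefore at most the expected sum of gaps for the strategy that follows $z$ before layer $k$ and $\pi$ afterward. This is at most $\Lambda(\pi)$.

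Conversely, take a mixed strategy $\pi$ whose tests are at most $\delta$, and let $\bar\pi$ be the product of its marginals. Since $v_e(x)\le q_e^*(x(e))$, every $z$ and $k$ satisfy

$$
\sum_{e\in\mathcal E_k}z[e]\operatorname{gap}(e,\bar\pi)\le\sum_{e\in\mathcal E_k}z[e]\bigl(v_e^*-v_e(\pi)\bigr)\le\delta.
$$

Summing over $k$ gives $\Lambda(\bar\pi)\le H\delta$. Hence $\rho(\pi_\mu;\mu)\le H\delta$ for every recall test.

**Forecasting.** Define the linear map $G_\mu\sigma=\bigl(\sigma,(v_e(\pi_\mu;\sigma))_e\bigr)$. It has at most $2N$ output coordinates, each in $[-1,1]$ on $K$, and its operator norm is at most $2N$. Every recall test has the form $\rho(\pi_\mu;\sigma)=\langle\theta,G_\mu\sigma\rangle$, where $\theta$ has entries in $\{-1,0,1\}$ and does not depend on $\mu$.

On round $t$, the learner generates $\mu_{t1},\dots,\mu_{tT}\in K$ and plays the uniform mixture of the strategies $\pi_{\mu_{tj}}$. It tracks the error

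$$
E_t=E_{t-1}+\frac1T\sum_jG_{\mu_{tj}}(\sigma^t-\mu_{tj}),\qquad E_0=0.
$$

The forecasts are the iterates of $T$ steps of projected gradient ascent on $K$ with gain vectors $G_{\mu_{tj}}^\top E_{t-1}$. The average regret of this method is at most the diameter of $K$ times a bound on the gain norms, divided by $\sqrt T$ (Zinkevich 2003). The diameter is at most $2\sqrt N$. So for any $\sigma^t\in K$,

$$
\langle E_{t-1},E_t-E_{t-1}\rangle\le4N^{3/2}\|E_{t-1}\|/\sqrt T.
$$

Also $\|E_t-E_{t-1}\|^2\le8N$. The maximum $m=\max_t\|E_t\|$ thus satisfies $m^2\le8N^{3/2}\sqrt T\,m+8NT$, which gives $m\le9N^{3/2}\sqrt T$. Each cumulative test is at most $H\delta T+\langle\theta,E_T\rangle\le H\delta T+13N^2\sqrt T$. ∎

### 6.2 The Factor Is Optimal

We use the hardness of label cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph with a set of allowed label pairs on each edge. For every $\eta>0$, there is a constant label set for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than an $\eta$ fraction.

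**Theorem 5.** *Fix $H\ge2$ and $\varepsilon\in(0,1)$. Unless NP = RP, no randomized polynomial-time learner guarantees*

$$
\mathbb ER_T\le(H-\varepsilon)\delta T+\operatorname{poly}(N)\,T^{1-\varepsilon}
$$

*in all POHPs of horizon $H$, even when $K$ is a single known strategy.*

*Proof.* Take a label cover instance with $\eta=\varepsilon/(4H^2)$. The daimon secretly draws a uniformly random edge. Before decision $k$, it shows a fresh fair coin and one endpoint of the edge, alternating between the two sides. The agent's state records only $k$ and that endpoint.

An action consists of a label and a guess at the current coin. If $k\ge2$ and the last two labels satisfy the edge, the round ends with no further reward. Otherwise a wrong guess costs $1/H$, and play continues until $H$ decisions have been made. This POHP has polynomial size. A perfect-recall strategy can always guess correctly, so $v_e^*=0$ everywhere. Put $p=1/(2H)$.

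Suppose the instance is satisfiable, and let $x$ use a satisfying labeling at every step. If $x$ takes over in layer $k$, then the round ends without penalty at decision $k+1$, unless it has already ended. Only the $k$th guess can be penalized, so every test is at most $p$. Hence $\delta\le p$.

In the other case, fix any $x\in\mathcal X$. Each pair of consecutive layers defines a labeling. With probability at least $1-H\eta$, none of these labelings satisfies the edge, and this event is independent of the coins. The expected loss of $x$ is therefore at least $(1-H\eta)Hp=(H-\varepsilon/4)p$.

Now run the supposed learner for a sufficiently large polynomial number of rounds. Its cumulative loss is one of the cumulative tests. In the satisfiable case, its expected average loss is thus at most $(H-\varepsilon/2)p$. By Markov's inequality, a pure strategy sampled from a uniformly random round has loss below $(H-\varepsilon/4)p$ with probability at least $\varepsilon/(4H)$. In the other case, this never happens. The loss of a pure strategy can be computed exactly, so repetition gives an RP algorithm for an NP-hard problem. ∎

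## 7 Conclusion

A timed memory either forces linear regret or supports a linear representation as small as a sequence form. In the second case, reweighted backward induction is hindsight rational without constructing that representation or verifying that it exists.

Our learners observe the daimon's strategy after each round and run in time polynomial in the size of the experience tree. It remains open what rates a learner with no knowledge of $\Sigma$ can achieve from sampled trajectories alone. Theorem 1 covers arbitrary swap deviations but relies on fixed points, and we do not know which richer deviation sets admit an efficient learner as general as Algorithm 1. An approximate version of Theorem 2 might also replace $N$ by $D$ in Theorem 4.

## References

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM*.

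Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

Bagnell, J. A.; Kakade, S.; Ng, A. Y.; and Schneider, J. 2003. Policy search by dynamic programming. In *NeurIPS*.

Berker, R. E.; Tewolde, E.; Anagnostides, I.; Sandholm, T.; and Conitzer, V. 2025. The value of recall in extensive-form games. In *AAAI*.

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.

Carminati, L.; Zhang, B. H.; Cacciamani, F.; Li, J.; Farina, G.; Gatti, N.; and Sandholm, T. 2026. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841.

Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Even-Dar, E.; Kakade, S.; and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research*.

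Gimbert, H.; Paul, S.; and Srivathsan, B. 2025. Simplifying imperfect recall games. arXiv:2502.13933.

Hazan, E.; Koren, T.; Livni, R.; and Mansour, Y. 2016. Online learning with low rank experts. In *COLT*.

Kakade, S. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. thesis, University College London.

Koller, D.; and Megiddo, N. 1992. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*.

Kroer, C.; and Sandholm, T. 2016. Imperfect-recall abstractions with bounds in games. In *EC*.

Lanctot, M.; Gibson, R.; Burch, N.; Zinkevich, M.; and Bowling, M. 2012. No-regret learning in extensive-form games with imperfect recall. In *ICML*.

Lauritzen, S. L.; and Nilsson, D. 2001. Representing and solving decision problems with limited information. *Management Science*.

Li, L.; Walsh, T. J.; and Littman, M. L. 2006. Towards a unified theory of state abstraction for MDPs. In *ISAIM*.

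Li, Z.; and Tewari, A. 2018. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*.

Mohammedalamen, M.; Morrill, D.; Sieusahai, A.; Satsangi, Y.; and Bowling, M. 2021. Learning to be cautious. arXiv preprint.

Morrill, D.; Greenwald, A. R.; and Bowling, M. 2021. The partially observable history process. arXiv preprint.

Noarov, G.; Ramalingam, R.; Roth, A.; and Xie, S. 2023. High-dimensional prediction for sequential decision making. arXiv preprint.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing*.

Shephard, G. C. 1963. Decomposable convex polyhedra. *Mathematika*.

van Erven, T.; Kotłowski, W.; and Warmuth, M. K. 2014. Follow the leader with dropout perturbations. In *COLT*.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

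Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. In *NeurIPS*.
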